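# Prescribing the Level Set Asymptotic Functions of a Quasiconvex Function

Claude

*Autonomous unpublished manuscript*

Lara attached to a function $f$ on $\mathbb{R}^n$ one asymptotic function $f^\infty_\lambda$ for each nonempty level set, and used them to test for global and local minimizers. We determine exactly which families $(f^\infty_\lambda)$ arise from nonconstant, proper, lower semicontinuous quasiconvex functions. The infimum, the solution set and the set of non-global local minimum values are prescribed at the same time. When the family takes negative values, the answer involves two growth conditions as $\lambda\to-\infty$: an integral test, and a rigidity condition with critical rate $1/|\lambda|$. As a consequence, we obtain the best possible forms, within this class, of Lara's criterion for the solution set and of his necessary condition for local minimizers.

*Keywords:* Asymptotic functions, quasiconvexity, inverse problems, support functions, existence of minimizers, local minimizers.

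*2010 Mathematics Subject Classification:* 26B25, 52A41, 90C26.

## 1. Introduction

Let $f\colon\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, and let $\lambda\in\mathbb{R}$ be such that $S_\lambda(f):=\{x: f(x)\le\lambda\}$ is nonempty. In his study of quadratic fractional programming, Lara [9] defined the *level set asymptotic function*

$$f^\infty_\lambda(u):=\sup_{x\in S_\lambda(f)}\ \sup_{t>0}\frac{f(x+tu)-f(x)}{t}. \tag{1}$$

He obtained two tests from it. A proper, lower semicontinuous (lsc) quasiconvex function has a nonempty compact set of minimizers iff $f^\infty_\lambda(u)>0$ for all $u\ne0$ [9, Theorem 3.5]. A local minimizer in $S_\lambda(f)$ forces $f^\infty_\lambda\ge0$ [9, Lemma 4.9].

To know how far these tests can be improved, one has to know which families $(f^\infty_\lambda)$ occur, and with which minimizers. For proper lsc convex functions the first question is immediate. All the $f^\infty_\lambda$ equal the classical asymptotic function, and every proper lsc sublinear function is its own asymptotic function. For quasiconvex functions the family varies with $\lambda$. Moreover, the point $x+tu$ in (1) may leave $S_\lambda(f)$, so different levels are coupled.

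Several asymptotic functions have been proposed for quasiconvexity, beginning with [1, 12]. The $q$-asymptotic function $f^\infty_q=\sup_\lambda f^\infty_\lambda$ was introduced in [4] and studied in [6, 10], and later variants appear in [5, 7, 8]. These works give calculus rules, comparisons and existence criteria for a given function. We are not aware of an earlier description of the families (1).

In this paper we give such a description for nonconstant, proper, lsc quasiconvex functions on $\mathbb{R}^n$ (Theorem 3.2). The functions $f^\infty_\lambda$ are sublinear, they increase with $\lambda$, and they are nonpositive on one and the same cone. The family can be discontinuous from the left only at a local minimum value. If it takes negative values, two further restrictions appear, neither of which is visible on a bounded range of levels. Our main task is to show that, apart from elementary conditions at the lowest level, there are no other restrictions. We do so by constructing a function with any admissible family, infimum, solution set and set of non-global local minimum values.

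It follows that the whole family says nothing about a nonempty solution set beyond its asymptotic cone. It can, however, detect an unattained infimum that $f^\infty_q$ misses, and we determine exactly when it does.

Section 2 fixes notation and collects facts on support functions. Section 3 states and proves the characterization. Section 4 applies it to global and local minimizers.

## 2. Preliminaries and basic definitions

We write $\mathbb{B}$ for the closed unit ball, $t^+:=\max\{t,0\}$, and $\sigma_C(\theta):=\sup_{x\in C}\langle\theta,x\rangle$, with $\sigma_\emptyset=-\infty$. The asymptotic cone of a nonempty closed convex set $C$ is $C^\infty$. A function $p\colon\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is *sublinear* if it is convex and positively homogeneous with $p(0)=0$. Standard facts of convex analysis are taken from [13].

### 2.1. Level set asymptotic functions

Let $\mathcal{Q}$ be the class of nonconstant, proper, lsc quasiconvex functions on $\mathbb{R}^n$. For $f\in\mathcal Q$, put

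$$E(f):=\{f(x):\ x\text{ is a local minimizer of }f,\ \inf f<f(x)<+\infty\}.$$

Directly from (1), $f^\infty_\lambda$ is lsc, quasiconvex and positively homogeneous, vanishes at $0$, and is nondecreasing in $\lambda$ (see [9, Section 3.1]). It is the least positively homogeneous function such that

$$f(x+u)\le f(x)+f^\infty_\lambda(u),\quad\forall\,x\in S_\lambda(f),\ \forall\,u\in\mathbb{R}^n. \tag{2}$$

### 2.2. Sets with a given asymptotic cone

Let $R\neq\mathbb{R}^n$ be a closed convex cone. Set

$$L:=R\cap(-R),\qquad R^\circ:=\{\theta:\langle\theta,u\rangle\le0\ \ \forall\,u\in R\},\qquad U:=\operatorname{ri}R^\circ .$$

Fix a countable dense subset $\Theta$ of the unit vectors of $U$.

**Lemma 2.1.** *Let $\theta\in U$.*

(a) *There is $c_\theta>0$ such that $-\langle\theta,w\rangle\ge c_\theta\operatorname{dist}(w,L)$ for all $w\in R$. Hence $-\sigma_Z(\theta)\ge c_\theta\operatorname{dist}(0,Z)$ whenever $\emptyset\ne Z=Z+L\subseteq R$.*

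(b) *If $C$ is nonempty, closed and convex with $C^\infty=R$, then $\sigma_C(\theta)$ is finite. Two such sets coincide if their support functions agree on $\Theta$.*

(c) *If $(C_k)$ is a decreasing sequence of sets, each empty or as in* (b), *then $\sigma_{\bigcap C_k}(\theta)=\inf_k\sigma_{C_k}(\theta)$.*

**Proof.** The linear span of $R^\circ$ is $L^\perp$, so $\theta+c_\theta(\mathbb{B}\cap L^\perp)\subseteq R^\circ$ for some $c_\theta>0$. This gives (a).

For $C$ as in (b) we have $C=(C\cap L^\perp)+L$. By (a), the closed convex sets $\{x\in C\cap L^\perp:\langle\theta,x\rangle\ge r\}$ contain no ray, so they are compact. This gives finiteness and (c).

Finally, $U\subseteq\operatorname{dom}\sigma_C\subseteq R^\circ$. The lsc sublinear function $\sigma_C$ is therefore continuous on $U$ and determined by its values there, hence by its values on $\Theta$. $\square$

## 3. The inverse problem for quasiconvex functions

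### 3.1. The characterization

**Definition 3.1.** A *datum* consists of

- a number $\nu\in[-\infty,+\infty[$, with which we put $I:=\,]\nu,+\infty[$;
- a closed convex set $M\subseteq\mathbb{R}^n$, which is empty if $\nu=-\infty$;
- a set $E\subseteq I$;
- functions $p_\lambda\colon\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ for $\lambda\in\Lambda$, where $\Lambda:=I$ if $M=\emptyset$ and $\Lambda:=I\cup\{\nu\}$ otherwise.

A function $f$ *realizes* the datum if $\inf f=\nu$, $\operatorname{argmin}f=M$, $E(f)=E$ and $f^\infty_\lambda=p_\lambda$ for all $\lambda\in\Lambda$.

Given a datum, we write

$$C^+_\lambda:=\{u:p_\lambda(u)\le1\},\qquad C^-_\lambda:=\{u:p_\lambda(u)\le-1\}.$$

**Theorem 3.2.** *A datum is realized by some $f\in\mathcal Q$ iff the following assertions hold:*

(a) *Each $p_\lambda$ is lsc and sublinear, $p_\kappa\le p_\lambda$ for $\kappa\le\lambda$, and the cone $R:=\{u:p_\lambda(u)\le0\}$ is independent of $\lambda$ and different from $\mathbb{R}^n$.*

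(b) *If $\nu>-\infty$, then every $p_\lambda$ is nonnegative. If $M\ne\emptyset$, then $M^\infty=R$. If $M=\emptyset$, then $R$ is not a linear subspace.*

(c) *$E$ is at most countable, $p_\lambda\ge0$ for $\lambda\in E$, and $p_\lambda=\sup_{\kappa<\lambda}p_\kappa$ for $\lambda\in I\setminus E$.*

(d) *If $C^-_\lambda\ne\emptyset$, then*
$$\int_{-\infty}^{\lambda}\operatorname{dist}(0,C^-_\kappa)\,d\kappa=+\infty .$$

(e) *If $C^-_\lambda\ne\emptyset$, then either $p_\lambda(u)=-1$ and $p_\lambda(-u)=1$ for some $u$, or*
$$\liminf_{\kappa\to-\infty}\ |\kappa|\operatorname{dist}(0,C^+_\kappa+C^-_\lambda)>0 .$$

Conditions (d) and (e) are vacuous when $\nu>-\infty$. Condition (d) is an analogue of Osgood's test for differential equations [11]: it prevents $f$ from reaching $-\infty$ at a finite point. Neither condition follows from the others.

**Example 3.3.** Take $n=1$, $\nu=-\infty$ and $M=E=\emptyset$. Let $p_\lambda(u)=\alpha(\lambda)u$ for $u\le0$ and $p_\lambda(u)=\beta(\lambda)u$ for $u>0$. Put $w(\lambda):=1+(-\lambda)^+$ and fix $s>0$. In both cases below, (a)–(c) hold and

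$$\operatorname{dist}(0,C^-_\kappa)=\frac1{\alpha(\kappa)},\qquad \operatorname{dist}(0,C^+_\kappa+C^-_\lambda)=\frac1{\alpha(\lambda)}-\frac1{\beta(\kappa)} .$$

(i) If $\alpha=w^s$ and $\beta=+\infty$, then (e) holds, while (d) holds iff $s\le1$.

(ii) If $\alpha=1$ and $\beta=1+w^{-s}$, then (d) holds, while (e) holds iff $s\le1$.

Thus the family in (ii) may approach the linear function $u\mapsto u$ at the rate $1/|\lambda|$, but not at the rate $1/|\lambda|^{s}$ with $s>1$. $\square$

### 3.2. Proof of necessity

Let $f\in\mathcal Q$ realize the datum, and write $S_\lambda:=S_\lambda(f)$.

(a): We check subadditivity at $u,v$ with $p_\lambda(u),p_\lambda(v)$ finite. If both values are positive, the classical argument for gauges applies. The vector $(u+v)/(p_\lambda(u)+p_\lambda(v))$ is a convex combination of $u/p_\lambda(u)$ and $v/p_\lambda(v)$, so it lies in the convex set $C^+_\lambda$. If, say, $p_\lambda(u)\le0$, then $x+tu\in S_\lambda$ for $x\in S_\lambda$ and $t>0$. Two applications of (2) give

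$$f(x+tu+tv)\le f(x)+tp_\lambda(u)+tp_\lambda(v).$$

Hence $p_\lambda$ is sublinear. Next,

$$\{u:p_\lambda(u)\le0\}=\bigcap_{\mu\in\Lambda}S_\mu^\infty. \tag{3}$$

Indeed, if $p_\lambda(u)\le0$, then $u\in S^\infty_\mu$ for $\mu\le\lambda$ by (2), and for $\mu>\lambda$ because $S_\lambda\subseteq S_\mu$. Conversely, $u\in S^\infty_{f(x)}$ gives $f(x+tu)\le f(x)$. So $R$ is independent of $\lambda$, and $R\ne\mathbb{R}^n$ because $f$ is nonconstant.

(b): If $p_\lambda(u)<0$, then $\nu=-\infty$ by (2). If $M\ne\emptyset$, then $M^\infty=R$ by (3).

Suppose that $R$ is a subspace, so that $S_\mu=(S_\mu\cap R^\perp)+R$. By (3), the nested compact sets $\{u\in S_\mu^\infty\cap R^\perp:\|u\|=1\}$ have empty intersection. One of them is therefore empty. The corresponding set $S_\mu\cap R^\perp$ is compact, and so $M\neq\emptyset$.

(c): Each element of $E$ is the infimum of $f$ on a ball with rational center and radius. Hence $E$ is at most countable. If $x$ is a local minimizer with $f(x)=\lambda$, small values of $t$ in (1) give $p_\lambda\ge0$, as in [9, Lemma 4.9].

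Let $\lambda\in I\setminus E$ and $x\in S_\lambda$. There are $x_k\to x$ with $f(x_k)\le f(x)$ and $f(x_k)<\lambda$; if $f(x)<\lambda$, take $x_k=x$. By lower semicontinuity and (2),

$$f(x+u)\le\liminf_k f(x_k+u)\le f(x)+\sup_{\kappa<\lambda}p_\kappa(u).$$

Thus $p_\lambda\le\sup_{\kappa<\lambda}p_\kappa$. The reverse inequality is monotonicity.

(d): The function $d(\kappa):=\operatorname{dist}(0,C^-_\kappa)$ is finite and nondecreasing on $]-\infty,\lambda]$. If its integral is finite, there are $u_k\in C^-_{\lambda-k}$, $k\ge0$, with $\sum_k\|u_k\|<+\infty$. Take $x_0\in S_\lambda$ and $x_{k+1}:=x_k+u_k$. By (2), $x_k\in S_{\lambda-k}$. The limit of $(x_k)$ then belongs to every level set, which contradicts properness.

(e): Suppose that the lower limit is $0$. Choose $\kappa_k\to-\infty$, $v_k\in C^+_{\kappa_k}$ and $u_k\in C^-_\lambda$ with $|\kappa_k|\,\|u_k+v_k\|\to0$. These sets are invariant under translations by $L$, so we may assume $u_k,v_k\in L^\perp$.

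Fix $\bar u\in C^-_\lambda$ and $\theta\in U$. For large $k$, sublinearity of $p_{\kappa_k}$ gives $v_k+\bar u\in R$. By Lemma 2.1(a),

$$c_\theta\|u_k\|\le-\langle\theta,u_k\rangle=\langle\theta,v_k\rangle+o(1)\le-\langle\theta,\bar u\rangle+o(1).$$

Along a subsequence, therefore, $u_k\to u\in C^-_\lambda$ and $v_k\to-u$.

Let $x\in S_\lambda$, $\tau:=f(x)$ and $t>0$. For large $k$, (2) gives first $x+(\tau-\kappa_k)u_k\in S_{\kappa_k}$, and then

$$x+(\tau-\kappa_k)(u_k+v_k)+tv_k\in S_{\tau+t}.$$

In the limit, $f(x-tu)\le f(x)+t$. Hence $p_\lambda(-u)\le1$ and $p_\lambda(u)\le-1$. Both are equalities because $p_\lambda(u)+p_\lambda(-u)\ge0$. $\square$

### 3.3. One-dimensional profiles

For the rest of Section 3, assume (a)–(e). We describe the required function through the support functions of its level sets, a device that goes back to Fenchel [3]. The prescribed slopes are then produced by successive small perturbations, in the spirit of the construction of Lipschitz functions with prescribed subdifferentials in [2]. Here the perturbations must also respect bounds that couple distant levels.

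Every nonempty $C^\pm_\lambda$ has asymptotic cone $R$ [13, Theorem 8.7]. For $\theta\in\Theta$ and $\lambda\in\Lambda$, define

$$\gamma_\theta(\lambda):=\sigma_{C^+_\lambda}(\theta),\qquad\delta_\theta(\lambda):=-\sigma_{C^-_\lambda}(\theta).$$

Thus $\delta_\theta(\lambda)=+\infty$ iff $p_\lambda\ge0$. In this subsection $\theta$ is fixed and omitted from the notation.

**Lemma 3.4.** (i) *$\gamma$ is finite and nonincreasing, $\delta$ is nondecreasing, and $0\le\gamma(\kappa)\le\delta(\lambda)$ for all $\kappa,\lambda\in\Lambda$.*

(ii) *$\delta=+\infty$ on $E$, and $\gamma,\delta$ are left continuous at every point of $I\setminus E$.*

(iii) *If $\delta(\lambda)<+\infty$, then $I=\mathbb{R}$, $\int_{-\infty}^\lambda\delta=+\infty$, and either $\gamma(\lambda)=\delta(\lambda)$ or*

$$\liminf_{\kappa\to-\infty}|\kappa|\,(\delta(\lambda)-\gamma(\kappa))>0. \tag{4}$$

**Proof.** The sets $C^\pm_\lambda$ decrease with $\lambda$, and $0\in C^+_\lambda$. Sublinearity of $p_{\min\{\kappa,\lambda\}}$ gives $C^+_\kappa+C^-_\lambda\subseteq R$. With Lemma 2.1(b), this proves (i).

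Part (ii) follows from (c) and Lemma 2.1(c), since $C^\pm_\lambda=\bigcap_{\kappa<\lambda}C^\pm_\kappa$ for $\lambda\in I\setminus E$.

In (iii), $I=\mathbb{R}$ by (b). Lemma 2.1(a) gives

$$\delta(\kappa)\ge c_\theta\operatorname{dist}(0,C^-_\kappa),\qquad\delta(\lambda)-\gamma(\kappa)\ge c_\theta\operatorname{dist}(0,C^+_\kappa+C^-_\lambda)$$

for $\kappa\le\lambda$. Now use (d) and (e). In the first alternative of (e), $\gamma(\lambda)\ge-\langle\theta,u\rangle\ge\delta(\lambda)$. $\square$

For $\kappa<\mu$, write $[\varphi;\kappa,\mu]:=(\varphi(\mu)-\varphi(\kappa))/(\mu-\kappa)$.

**Definition 3.5.** A *profile* for $\theta$ is a right continuous function $\varphi\colon I\to\mathbb{R}$ that is continuous at every point of $I\setminus E$ and satisfies

$$\gamma(\kappa)\le[\varphi;\kappa,\mu]\le\delta(\mu),\quad\forall\,\kappa<\mu\text{ in }I. \tag{5}$$

Profiles are nondecreasing. They are stable under addition of constants, convex combinations, and finite maxima and minima.

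**Lemma 3.6.** *There is a profile $\varphi$ with $\varphi(\mu)\to-\infty$ as $\mu\downarrow\nu$.*

**Proof.** If $\delta(\lambda)<+\infty$ for some $\lambda$, then by Lemma 3.4 we may take

$$\chi_\lambda(\mu):=\int_\lambda^\mu\delta(\min\{\tau,\lambda\})\,d\tau. \tag{6}$$

Otherwise only the lower bound in (5) matters. Choose a strictly increasing sequence $(\kappa_j)_{j\in\mathbb{Z}}$ in $I$ with limits $\nu$ and $+\infty$. Let $\varphi$ be continuous and affine on each $[\kappa_j,\kappa_{j+1}]$, with increment

$$\varphi(\kappa_{j+1})-\varphi(\kappa_j)=1+(\kappa_{|j|+2}-\kappa_{-|j|-1})\,\gamma(\kappa_{-|j|-1}).$$

It has the required limit, and its slope on $[\kappa_j,\kappa_{j+1}]$ is at least $\gamma(\kappa_{j-1})$.

Let $\kappa<\mu$ with $\kappa\in[\kappa_k,\kappa_{k+1}[$ and $\mu\in[\kappa_l,\kappa_{l+1}[$. If $l\le k+1$, the bound on the slopes gives (5). Otherwise choose $j\in\{k+1,l-1\}$ with $|j|$ largest. Then

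$$[\kappa_j,\kappa_{j+1}]\subseteq[\kappa,\mu]\subseteq[\kappa_{-|j|-1},\kappa_{|j|+2}],$$

and the increment on $[\kappa_j,\kappa_{j+1}]$ alone exceeds $(\mu-\kappa)\gamma(\kappa)$. $\square$

The next lemma shows that both bounds in (5) can be approached by an arbitrarily small change of any profile.

**Lemma 3.7.** *Let $\psi$ be a profile, $J\subseteq I$ a compact interval, $\lambda\in\operatorname{int}J$ and $\eta>0$. Each of the following requirements is met by some profile $\varphi$ with $|\varphi-\psi|\le\eta$ on $J$:*

(i) *given $c>\gamma(\lambda)$, we have $[\varphi;\kappa,\mu]<c$ for some $\kappa<\mu$ in $J$ with $\kappa\le\lambda$;*

(ii) *given $0<c<\delta(\lambda)$, we have $[\varphi;\kappa,\mu]>c$ for some $\kappa<\mu$ in $J$ with $\mu\le\lambda$;*

(iii) *given that $\lambda\in E$, we have $\varphi(\lambda-)<\varphi(\lambda)$.*

**Proof.** *Case 1: $\lambda\in E$.* Choose $\varepsilon>0$ with $\lambda+\varepsilon\in J$ and $\psi(\lambda+\varepsilon)\le\psi(\lambda)+\eta$. For $\mu\ge\lambda$, put

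$$\zeta(\mu):=\psi(\lambda)+\eta+\gamma(\lambda)(\mu-\lambda)+\big(\psi(\mu)-\psi(\lambda+\varepsilon)\big)^+ .$$

Then $\zeta\ge\psi$, and all difference quotients of $\zeta$ are at least $\gamma(\lambda)$. Let $\varphi:=\psi$ below $\lambda$, and $\varphi:=\min\{\psi+\eta,\zeta\}$ on $[\lambda,+\infty[$. Then $\psi\le\varphi\le\psi+\eta$.

The lower bound in (5) holds for $\kappa<\lambda$ because $\varphi\ge\psi$. It holds for $\kappa\ge\lambda$ because it holds for both $\psi+\eta$ and $\zeta$. The upper bound is unchanged for $\mu<\lambda$ and vacuous for $\mu\ge\lambda$. The only possible new discontinuity is from the left at $\lambda$. So $\varphi$ is a profile.

It jumps at $\lambda$ by at least $\eta$, which gives (ii) and (iii). Also $[\varphi;\lambda,\lambda+\varepsilon]\le\gamma(\lambda)$, which gives (i).

*Case 2: $\lambda\notin E$, requirement* (ii). By left continuity, there are $\lambda'<\lambda$ in $J$ and $c'$ with $c<c'<\delta(\lambda')$. Take $0<\varepsilon\le\min\{\lambda-\lambda',\eta/c'\}$ and set

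$$\varphi(\mu):=\psi(\mu)+\int_{[\lambda',\lambda'+\varepsilon]\,\cap\,]-\infty,\mu]}(c'-\psi'(\tau))^+\,d\tau .$$

The added term is continuous, nondecreasing and at most $\eta$. Since $\psi$ is monotone, $[\varphi;\lambda',\lambda'+\varepsilon]\ge c'$.

It remains to check the upper bound in (5) when $\mu>\lambda'$ and $\delta(\mu)<+\infty$. In that case $\psi$ and $\varphi$ are Lipschitz on $]-\infty,\mu]$, and $\varphi'\le\max\{\psi',c'\}\le\delta(\mu)$ almost everywhere there.

*Case 3: $\lambda\notin E$, requirement* (i). Either $\delta(\tau_0)=+\infty$ for some $\tau_0<\lambda$ in $I$, or $\delta$ is finite below $\lambda$. In the second situation we decrease $\lambda$ slightly, keeping $\gamma(\lambda)<c$, and so assume $\delta(\lambda)<+\infty$. The new $\lambda$ is again outside $E$. If $\gamma(\lambda)=\delta(\lambda)$, then $\varphi=\psi$ works by (5) with $\mu=\lambda$. We therefore assume $\gamma(\lambda)<\delta(\lambda)$.

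We first create some room in the lower bound. We claim that there are a profile $\psi_1$ with $|\psi_1-\psi|\le\eta/2$ on $J$, a level $\lambda'<\lambda$ in $J$ with $\gamma(\lambda')<c$, and $\rho>0$ such that, with $a:=(\lambda'+\lambda)/2$,

$$[\psi_1;\kappa,\mu]\ge\gamma(\lambda')\quad\text{for }\lambda'\le\kappa\le\lambda,\ \mu>\kappa, \tag{7}$$

$$\psi_1(\mu)-\psi_1(\kappa)\ge(\mu-\kappa)\gamma(\kappa)+\rho\quad\text{for }\kappa<\lambda',\ \mu\ge a. \tag{8}$$

In the first situation, take $\psi_1(\mu):=\psi(\mu)+s(\mu-\tau_0)^+$ with $s>0$ small. Then take $\lambda'\in\,]\tau_0,\lambda[\,\cap J$ with $\gamma(\lambda')<\min\{c,\gamma(\lambda)+s\}$, and $\rho:=s(a-\lambda')$.

In the second situation, take $\psi_1:=(1-s)\psi+s\chi_\lambda$ with $s>0$ small and $\chi_\lambda$ as in (6). By left continuity, every $\lambda'<\lambda$ close enough to $\lambda$ satisfies

$$\gamma(\lambda')<c,\qquad\gamma(\lambda')\le(1-s)\gamma(\lambda)+s\delta(\lambda').$$

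This gives (7). For (8), it suffices to bound

$$H(\kappa):=\int_\kappa^a(\delta(\tau)-\gamma(\kappa))\,d\tau,\qquad\kappa<\lambda',$$

away from zero. Let $\gamma_*:=\sup\gamma\le\delta(\lambda)$.

- If $\gamma_*<\delta(\lambda)$, we also require $\delta(\lambda')>\gamma_*$. Then $H(\kappa)\ge(a-\lambda')(\delta(\lambda')-\gamma_*)$.
- If $\gamma_*=\delta(\lambda)$, then $\delta$ is constant on $]-\infty,\lambda]$, and $H(\kappa)=(a-\kappa)(\delta(\lambda)-\gamma(\kappa))$. By (4), $H$ is bounded away from zero on some $]-\infty,\kappa_0]$. For $\kappa_0\le\kappa<\lambda'$ we have $H(\kappa)\ge(a-\lambda')(\delta(\lambda)-\gamma(\kappa_0))>0$.

This proves the claim.

Now take $0<\varepsilon<\lambda-a$ and put $\Delta:=\psi_1(a+\varepsilon)-\psi_1(a)-\varepsilon\gamma(\lambda')$. Define

$$\varphi(\mu):=\begin{cases}\psi_1(\mu),&\mu\le a,\\ \psi_1(a)+\gamma(\lambda')(\mu-a),&a\le\mu\le a+\varepsilon,\\ \psi_1(\mu)-\Delta,&\mu\ge a+\varepsilon.\end{cases}$$

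By (7), $\psi_1-\varphi$ is nondecreasing with values in $[0,\Delta]$, so the upper bound in (5) is preserved. By right continuity, we may choose $\varepsilon$ so that $\Delta\le\min\{\rho,\eta/2\}$.

For $\kappa<\lambda'$, the lower bound is unchanged if $\mu\le a$ and follows from (8) otherwise. For $\lambda'\le\kappa\le a+\varepsilon$, split $[\kappa,\mu]$ at $a$ and $a+\varepsilon$. By (7), the quotient on each piece is at least $\gamma(\lambda')\ge\gamma(\kappa)$. For $\kappa\ge a+\varepsilon$, the quotients are unchanged.

No discontinuity has been added, so $\varphi$ is a profile. Finally, $[\varphi;a,a+\varepsilon]=\gamma(\lambda')<c$. $\square$

### 3.4. Proof of sufficiency

The level sets will be decreasing limits of polyhedra. Each cut secures one property, and finitely many marked points protect that property from later cuts.

**Step 1: Countably many levels suffice.** There is a countable set $D\subseteq\Lambda$ such that

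$$p_\lambda=\sup\{p_\kappa:\kappa\in D,\ \kappa\le\lambda\},\quad\forall\,\lambda\in\Lambda. \tag{9}$$

Indeed, for each open ball $B\subseteq\mathbb{R}^{n+1}$ with rational center and radius, let $T_B:=\{\lambda\in\Lambda:B\cap\operatorname{epi}p_\lambda=\emptyset\}$. Choose a countable $D_B\subseteq T_B$ such that every element of $T_B$ is greater than or equal to some element of $D_B$. The epigraphs are closed, so $D:=\bigcup_BD_B$ satisfies (9).

**Step 2: Stages.** If $M\ne\emptyset$, put

$$b_\theta(\mu):=\sigma_M(\theta)+(\mu-\nu)\gamma_\theta(\nu).$$

In this case $\delta_\theta\equiv+\infty$, so $b_\theta$ plus any continuous nondecreasing function is a profile for $\theta$.

A *stage* consists of finitely many *cuts* $(\theta_i,\varphi_i)$, where $\theta_i\in\Theta$ and $\varphi_i$ is a profile for $\theta_i$, together with finitely many *marks* $(x,\kappa)\in\mathbb{R}^n\times I$. Its polyhedra are

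$$P_\mu:=\{x:\langle\theta_i,x\rangle\le\varphi_i(\mu)\ \ \forall\,i\},\qquad\mu\in I.$$

We require $x\in\operatorname{int}P_\kappa$ for every mark. If $M\ne\emptyset$, we also require that, for some $\varepsilon_0>0$ depending on the stage,

$$\varphi_i(\mu)\ge b_{\theta_i}(\mu)+\varepsilon_0(\mu-\nu),\quad\forall\,i,\ \forall\,\mu\in I. \tag{10}$$

At any stage, every $P_\mu$ has nonempty interior. If $M\neq\emptyset$, this holds because (10) gives

$$M+(\mu-\nu)(C^+_\nu+\varepsilon_0\mathbb{B})\subseteq P_\mu. \tag{11}$$

If $M=\emptyset$, there is $u\in R\setminus L$ by (b). Then $\langle\theta_i,u\rangle<0$ for all $i$ by Lemma 2.1(a), so $tu\in\operatorname{int}P_\mu$ for large $t$.

By (5), for $\kappa<\mu$ in $I$,

$$P_\kappa+(\mu-\kappa)C^+_\kappa\subseteq P_\mu,\qquad P_\mu+(\mu-\kappa)C^-_\mu\subseteq P_\kappa. \tag{12}$$

If $\theta$ is one of the $\theta_i$, then $\mu\mapsto\sigma_{P_\mu}(\theta)$ is a profile for $\theta$. It is finite and satisfies (5) by (12). By linear programming duality, it is the minimum of finitely many fixed linear combinations of the $\varphi_i(\mu)$, which gives the continuity properties.

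**Step 3: The induction.** Enumerate the following countably many tasks, where $\theta$ ranges over $\Theta$:

- (T1) $(\theta,\lambda,c)$, with $\lambda\in D\cap I$ and rational $c>\gamma_\theta(\lambda)$;
- (T2) $(\theta,\lambda,c)$, with $\lambda\in D\cap I$ and rational $c\in\,]0,\delta_\theta(\lambda)[$;
- (T3) $(\theta,\lambda)$, with $\lambda\in E$;
- (T4) $(\theta,\kappa_0,\kappa^*,\varepsilon)$, with rationals $\kappa_0<\kappa^*$ in $I$ and rational $\varepsilon>0$.

Every $\theta$ occurs infinitely often. Start with no cuts and no marks, and treat the $j$th task, with direction $\theta$, as follows.

First add a cut $(\theta,\varphi_0)$. If $M=\emptyset$, let $\varphi_0$ be the profile of Lemma 3.6 plus a constant $K$. If $M\ne\emptyset$, choose $\mu_j\in I$ strictly below the levels of all present marks, and let

$$\varphi_0(\mu):=b_\theta(\mu)+\frac{\mu-\nu}{j}+K(\mu-\mu_j)^+. \tag{13}$$

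For large $K>0$ all marks remain interior, so we again have a stage. Let $\psi(\mu):=\sigma_{P_\mu}(\theta)$ be its profile for $\theta$.

*Tasks* (T1)–(T3). Choose a compact interval $J\subseteq I$ whose interior contains $\lambda$ and the levels of all marks. Choose $\eta>0$ such that $\langle\theta,x\rangle<\psi(\kappa)-2\eta$ for every mark $(x,\kappa)$. If $M\ne\emptyset$, require also $4\eta\le\varepsilon_0(\min J-\nu)$. Let $\varphi$ be given by the corresponding part of Lemma 3.7, and add the cut $(\theta,\tilde\varphi)$, where

$$\tilde\varphi(\mu):=\begin{cases}\varphi(\mu)-\eta,&M=\emptyset,\\ \max\{\varphi(\mu)-\eta,\ b_\theta(\mu)+\tfrac{\varepsilon_0}{2}(\mu-\nu)\},&M\ne\emptyset.\end{cases}$$

If $M\neq\emptyset$, then $\psi(\mu)\ge b_\theta(\mu)+\varepsilon_0(\mu-\nu)$ by (11). So in both cases

$$\tilde\varphi=\varphi-\eta\quad\text{and}\quad\psi-2\eta\le\tilde\varphi\le\psi\quad\text{on }J.$$

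We therefore obtain a stage. Its polyhedra, still denoted by $P_\mu$, are nonempty, and $\tilde\varphi\le\psi$ on $J$. By convexity, $\sigma_{P_\mu}(\theta)=\tilde\varphi(\mu)$ for $\mu\in J$. Interior points are dense in $P_\mu$, so with $\kappa,\mu$ from Lemma 3.7 we can add

- for (T1), a mark $(x,\kappa)$ with $\tilde\varphi(\mu)-\langle\theta,x\rangle<c(\mu-\kappa)$;
- for (T2), a mark $(x,\mu)$ with $\langle\theta,x\rangle-\tilde\varphi(\kappa)>c(\mu-\kappa)$;
- for (T3), a mark $(x,\lambda)$ with $\langle\theta,x\rangle>\tilde\varphi(\lambda-)$.

*Task* (T4). Starting from $\kappa_0$, let $\kappa_{i+1}$ be the least $\mu\le\kappa^*$ with $\psi(\mu)\ge\psi(\kappa_i)+\varepsilon$, as long as such a $\mu$ exists. Right continuity gives a least one, and the process stops because $\psi(\kappa^*)$ is finite. Add marks $(x_i,\kappa_i)$ with $\langle\theta,x_i\rangle>\psi(\kappa_i)-\varepsilon$.

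If $\lambda\in\,]\kappa_0,\kappa^*]\setminus E$ and $\kappa_i$ is the last of these levels strictly below $\lambda$, then

$$\psi(\lambda)=\psi(\lambda-)\le\psi(\kappa_i)+\varepsilon<\langle\theta,x_i\rangle+2\varepsilon. \tag{14}$$

**Step 4: The function and its solution set.** For $\mu\in I$, let $S_\mu$ be the intersection of the polyhedra $P_\mu$ over all stages, and put

$$f(x):=\inf\{\mu\in I:x\in S_\mu\}.$$

The sets $S_\mu$ are closed, convex and nondecreasing. Profiles are right continuous, so $S_\mu(f)=S_\mu$ for $\mu\in I$.

Every mark $(x,\kappa)$ satisfies $x\in S_\kappa$. By (T4), every $S_\mu$ is therefore nonempty, and $\inf f=\nu$. The directions of the cuts are exactly the elements of $\Theta$, so $S^\infty_\mu=R$. The inclusions (12) pass to the sets $S_\mu$.

If $M=\emptyset$, the profile of the first cut tends to $-\infty$ at $\nu$. Hence $\bigcap_\mu S_\mu=\emptyset$, and $f>\nu$ everywhere.

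If $M\ne\emptyset$, then (11) gives

$$M+(\mu-\nu)C^+_\nu\subseteq S_\mu. \tag{15}$$

So $\bigcap_\mu S_\mu$ contains $M$ and has asymptotic cone $R$. By (13), its support function is at most $\sigma_M$ on $\Theta$. It equals $M$ by Lemma 2.1(b).

In both cases $f\in\mathcal Q$ and $\operatorname{argmin}f=M$.

**Step 5: The asymptotic functions.** Let $f(x)=\kappa\le\lambda$, and let $u$ be such that $r:=p_\kappa(u)$ is finite. Then $f(x+u)\le\kappa+r$. For $r>0$, this follows from the first inclusion of (12), or from (15) if $\kappa=\nu$. For $r=0$, it follows from $u\in R$. For $r<0$, we have $I=\mathbb{R}$ and use the second inclusion of (12). Since $p_\kappa\le p_\lambda$, we conclude that $f^\infty_\lambda\le p_\lambda$.

By Section 3.2, each $f^\infty_\lambda$ is lsc and sublinear, and $\{f^\infty_\lambda\le0\}=R$. Define $\gamma'_\theta,\delta'_\theta$ from $(f^\infty_\lambda)$ in the same way as $\gamma_\theta,\delta_\theta$ were defined from $(p_\lambda)$. Then $\gamma'_\theta\ge\gamma_\theta$ and $0\le\delta'_\theta\le\delta_\theta$. Put $s_\theta(\mu):=\sigma_{S_\mu(f)}(\theta)$. By (2), for $\kappa<\mu$ in $\Lambda$,

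$$\gamma'_\theta(\lambda)\le[s_\theta;\kappa,\mu]\ \text{ if }\kappa\le\lambda,\qquad[s_\theta;\kappa,\mu]\le\delta'_\theta(\lambda)\ \text{ if }\mu\le\lambda. \tag{16}$$

The cut and the mark of a task (T1) give $[s_\theta;\kappa,\mu]<c$. Those of a task (T2) give $[s_\theta;\kappa,\mu]>c$. By (16), $\gamma'_\theta=\gamma_\theta$ and $\delta'_\theta=\delta_\theta$ on $D\cap I$.

If $M\ne\emptyset$, the same equalities hold at $\nu$. Indeed, $\delta'_\theta(\nu)=\delta_\theta(\nu)=+\infty$, and (13) gives $[s_\theta;\nu,\mu_j]\le\gamma_\theta(\nu)+1/j$ for infinitely many $j$.

Let $\lambda\in D$. By Lemma 2.1(b), $f^\infty_\lambda$ and $p_\lambda$ have the same level sets at heights $1$ and $-1$. By homogeneity they are equal. For arbitrary $\lambda\in\Lambda$, monotonicity and (9) now give $f^\infty_\lambda\ge p_\lambda$. Thus $f^\infty_\lambda=p_\lambda$ for all $\lambda\in\Lambda$.

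**Step 6: The local minimum values.** Let $\lambda\in E$, and let $(x,\lambda)$ be the mark of a task (T3). The open half-space $\{y:\langle\theta,y\rangle>\tilde\varphi(\lambda-)\}$ contains $x$ and misses every $S_\kappa$ with $\kappa<\lambda$. Hence $x$ is a local minimizer with value $\lambda$.

Let $\lambda\in I\setminus E$, and put $T:=\operatorname{cl}\bigcup_{\nu<\kappa<\lambda}S_\kappa$. This is a closed convex subset of $S_\lambda$ with $T^\infty=R$. By (14), $\sigma_{S_\lambda}(\theta)\le\sigma_T(\theta)+2\varepsilon$ for every $\theta\in\Theta$ and every rational $\varepsilon>0$. So $T=S_\lambda$ by Lemma 2.1(b). Every point with value $\lambda$ is thus a limit of points with smaller values.

Therefore $E(f)=E$, and Theorem 3.2 is proved. $\square$

## 4. Quasiconvex minimization problems

### 4.1. Global minimizers

Theorem 3.2(b) contains [9, Theorem 3.5], since $M$ is nonempty and compact iff $R=\{0\}$. We now determine everything that the family says about $M$ when the infimum is finite. We use only levels $\lambda>\nu$, because $f^\infty_\nu$ is defined only when a minimizer exists.

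**Corollary 4.1.** *Let $f\in\mathcal Q$ with $\nu:=\inf f>-\infty$, and let $R:=\{f^\infty_\lambda\le0\}$. Let $p_*$ be the lsc hull of $\inf_{\lambda>\nu}f^\infty_\lambda$. A closed convex set $M$ is the solution set of some $g\in\mathcal Q$ with*

$$\inf g=\nu,\qquad g^\infty_\lambda=f^\infty_\lambda\quad\forall\,\lambda>\nu,$$

*iff one of the following holds:*

(i) *$M=\emptyset$ and $R$ is not a linear subspace;*

(ii) *$M\ne\emptyset$, $M^\infty=R$, and $p_*(u)>0$ for all $u\notin R$.*

**Proof.** Necessity follows from Theorem 3.2(b), except for the last condition in (ii). For that condition, note that $g^\infty_\nu$ is lsc and lies below every $f^\infty_\lambda$ with $\lambda>\nu$. Hence $g^\infty_\nu\le p_*$, and $g^\infty_\nu$ is positive outside $R$ by Theorem 3.2(a).

Conversely, apply Theorem 3.2 with $E:=E(f)$ and $p_\lambda:=f^\infty_\lambda$ for $\lambda>\nu$. In case (ii), add $p_\nu:=p_*$. This function is the lsc hull of a monotone limit of nonnegative sublinear functions, so it is nonnegative and sublinear. It vanishes exactly on $R$. $\square$

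There are thus exactly three possibilities. If $R$ is a subspace, the infimum is attained. If $p_*$ vanishes somewhere outside $R$, it is not attained. In every other case, the same family belongs both to a solvable and to an unsolvable problem. Moreover, when $R=\{0\}$, every nonempty compact convex set occurs as the solution set. No condition on the family can therefore guarantee a unique minimizer.

**Example 4.2.** (i) Let $f(x)=1/(1+e^{-x})$ on $\mathbb{R}$. Then $R=\,]-\infty,0]$ and $f^\infty_q(u)=u^+/4$. The function $x\mapsto x^+/4$ has the same $q$-asymptotic function and attains its infimum, so $f^\infty_q$ cannot decide attainment.

For $0<\lambda<1/2$, write $S_\lambda(f)=\,]-\infty,-2r]$ with $r>0$. Distinguishing $x+t\le-r$ from $x+t>-r$ in (1), we get $f^\infty_\lambda(1)\le\max\{e^{-r},1/r\}$. Hence $p_*\equiv0$, and the level set asymptotic functions show that the infimum is not attained.

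(ii) The undecided case occurs already in linear fractional programming. Consider $1/x$ and the zero function on $[1,+\infty[$, both extended by $+\infty$. Both have infimum $0$, and only the second attains it. For every $\lambda>0$, both level set asymptotic functions equal $0$ on $[0,+\infty[$ and $+\infty$ elsewhere. $\square$

### 4.2. Local minimizers

For $f\in\mathcal Q$ with $\nu:=\inf f$, consider the sets

$$E_0:=\{\lambda>\nu:f^\infty_\lambda\ne\sup_{\kappa<\lambda}f^\infty_\kappa\},\qquad E_1:=\{\lambda>\nu:f^\infty_\lambda\ge0\}.$$

**Corollary 4.3.** *Let $g$ range over the functions in $\mathcal Q$ with the same infimum, solution set and level set asymptotic functions as $f$. Then $E(g)$ ranges over exactly the at most countable sets $E$ with $E_0\subseteq E\subseteq E_1$.*

*In addition, if $E_0=\emptyset$ and every $f^\infty_\lambda$ is finite, then $g$ can be chosen locally Lipschitz and semistrictly quasiconvex.*

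**Proof.** The set $E$ enters Theorem 3.2 only through (c), which gives the first assertion.

For the second, take $E=\emptyset$. By (2), $g$ is finite, locally bounded above, and Lipschitz on each level set. So it is locally Lipschitz. If $g(x)<g(y)$, then $y$ is not a local minimizer, so $y$ lies in the closure of the open convex set $\{g<g(y)\}$. This set contains $x$, and hence the open segment $]x,y[$. $\square$

Thus, within $\mathcal Q$, the condition of [9, Lemma 4.9] is the only obstruction that the family places on a local minimum at a given level $\lambda>\nu$. A discontinuity from the left is the only feature of the family that forces one.

**Remark 4.4.** (i) By Theorem 3.2, every nondecreasing, left continuous family of norms $(p_\lambda)_{\lambda\ge0}$ is realized by a locally Lipschitz, semistrictly quasiconvex function with any prescribed nonempty compact convex solution set. In particular, the convergence $f^\infty_\lambda\to f^\infty_q$ in [9, (16)] can be arbitrarily slow.

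(ii) The functions constructed in Section 3.4 need not be differentiable. We do not characterize the families arising from differentiable pseudoconvex functions, or from quadratic fractional ones. $\square$
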